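# A short proof of coverage for the matrix of conformal p-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence set for a changepoint should contain, with prescribed probability, the index at which the distribution of a data sequence changed. The MCP algorithm of Dandapanthula and Ramdas achieves this in finite samples when the data on each side of the change is exchangeable. We give a short, self-contained proof of their coverage theorem. We write down the joint density of $m$ sequential conformal p-values and find that it equals one, because $m!$ explicit numbers are the probabilities of the outcomes of a shuffle. This single step handles uniformity, independence and ties. It also gives exact coverage for many learned scores that were thought to need a Bonferroni correction. Finally, we prove the first claim of their conformal Neyman–Pearson lemma in a few lines and repair the other two.

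## 1 Introduction

Suppose that a sequence of measurements follows one distribution up to an unknown time and another distribution afterwards. A laboratory reviewing last month's assays, for instance, may want to know when a reagent went bad, without modeling either the good or the bad measurements. Dandapanthula and Ramdas (2025), henceforth DR, answer such questions with a confidence set built from a *matrix of conformal p-values* (MCP). Their main theorem, Theorem 4.1, states that this set is valid at every sample size.

To make this precise, write $[n]=\{1,\dots,n\}$, and write $y_\pi=(y_{\pi(1)},\dots,y_{\pi(m)})$ for a list $y$ reordered by a permutation $\pi$. A random list $Y$ is *exchangeable* if $Y_\pi\overset{d}{=}Y$ for every $\pi$. We observe $X_1,\dots,X_n$ in an arbitrary measurable space $\mathcal X$. For an unknown $\xi\in[n]$, the lists $(X_1,\dots,X_\xi)$ and $(X_{\xi+1},\dots,X_n)$ are independent, and each is exchangeable. The value $\xi=n$ means that nothing changed.

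Our contributions are as follows.

- We prove the coverage theorem in full generality, allowing learned scores, ties, any Monte Carlo sample size and all three combining rules. The proof uses one finite identity and Tonelli's theorem. It quotes no result from conformal prediction.
- We show that the minimum and Fisher rules give exact coverage whenever one of the two score families ignores the order of the data on the opposite side.
- We give direct proofs that the likelihood ratio is the optimal score, and identify which parts of DR's optimality statement need correcting.

Section 2 compares our argument with earlier ones. Sections 3 and 4 recall the algorithm and state its guarantees, and Section 5 concerns the choice of score. Proofs are in Appendix A; the entire coverage proof is Lemma A.1 and the short deduction after it. Appendix B contains counterexamples.

## 2 Related work

**Validity of MCP.** The difficulty in the coverage theorem is to show that sequential conformal p-values are independent and uniform. This fact is due to Vovk (2002) and Vovk, Nouretdinov and Gammerman (2003). DR prove uniformity through a randomized probability integral transform and cite the latter paper for independence. Bhattacharyya and Ramdas (2025) quote both properties. The CONCH method of Hore and Ramdas (2026) has a short validity proof, but it is a different procedure, based on a single permutation test for each candidate.

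**Sequential conformal p-values.** The existing proofs that we know for general scores have three steps:

1. Identify the conditional law of the data given its unordered bag.
2. Show that one p-value is conditionally uniform, by a probability integral transform or a computation over tie classes.
3. Obtain independence by conditioning backwards in time.

Shafer and Vovk (2008, Appendix A.1) explain this scheme. Angelopoulos, Barber and Bates (2024, Theorem 8.2) give a concise version without ties. Lardy and Pérez-Ortiz (2024, Theorem 1) extend it to group actions and also record that the p-values are independent of the bag.

We replace all three steps by identity (3) below. We need no conditional law on bags, no filtration and no separate argument for the uniformity of a single p-value.

**Origins of our argument.** For a fixed score without ties, (3) is the classical bijection between permutations and sequential ranks (the Lehmer code), which underlies the independence theorem of Rényi (1962). Removing points from a bag in reverse order is the idea behind Vovk's proof. Densities of randomized p-values also appear in the Bayes–Kelly betting method of Vovk, Nouretdinov and Gammerman (2022). What we add is the observation that the joint density, for arbitrary bag-dependent scores with ties, is exactly $m!$ times the probability that a randomized decoder returns the given ordering.

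**Optimal scores.** Theorem 5.1(a) below amounts to the known fact that the likelihood ratio maximizes the area under the ROC curve. We use the pairwise comparison familiar from ranking (Clémençon, Lugosi and Vayatis, 2008). Part (b) follows the method of Lehmann and Stein (1949), who optimize a test separately over the orderings of each sample. Hore and Ramdas (2026) and Tibshirani, Barber and Ramdas (2026) give related conformal optimality results.

## 3 The MCP algorithm

We write $[\![y_1,\dots,y_r]\!]$ for the unordered bag of $y_1,\dots,y_r$, with repetitions.

**Definition 3.1 (Sequential p-values).** A *score* is a measurable real function $s_r(x;[\![y_1,\dots,y_r]\!],z)$, where the notation means that it is symmetric in $y_1,\dots,y_r$. Given scores $s_1,\dots,s_m$, a list $y=(y_1,\dots,y_m)$ and side information $z$, set

$$
\kappa_{rj}=s_r(y_j;[\![y_1,\dots,y_r]\!],z),\qquad
g_r=\#\{j\le r:\kappa_{rj}>\kappa_{rr}\},\qquad
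e_r=\#\{j\le r:\kappa_{rj}=\kappa_{rr}\}.
$$

Note that $e_r\ge1$. The *sequential p-values* of $y$ are

$$
U_r=\frac{g_r+\theta_r e_r}{r},\qquad r\in[m], \tag{1}
$$

where the $\theta_r$ are i.i.d. $\mathrm{Unif}(0,1)$, drawn independently of everything else.

The algorithm applies this construction on both sides of each candidate changepoint.

> **Algorithm 1: MCP (Dandapanthula and Ramdas).**
>
> *Input:* the data, a level $\alpha\in(0,1)$, and left and right families of scores for each $t$.
>
> For each $t\in[n]$:
>
> 1. Let $(p_1^{(t)},\dots,p_t^{(t)})$ be the sequential p-values of $(X_1,\dots,X_t)$, using the left scores and $z=(X_{t+1},\dots,X_n)$.
> 2. Let $(p_n^{(t)},\dots,p_{t+1}^{(t)})$ be the sequential p-values of $(X_n,\dots,X_{t+1})$, using the right scores and $z=(X_1,\dots,X_t)$.
> 3. With $\hat F_0$ and $\hat F_1$ the empirical cdfs of these two lists, set
> $$W_t^{(0)}=\sqrt t\,\sup_{v\in[0,1]}|\hat F_0(v)-v|,\qquad W_t^{(1)}=\sqrt{n-t}\,\sup_{v\in[0,1]}|\hat F_1(v)-v|.$$
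> 4. Convert these statistics into $p_t^{\mathrm{left}}$ and $p_t^{\mathrm{right}}$ (Section 4.1), and combine them into $p_t$ (Section 4.2).
>
> *Output:* $\mathcal C_{1-\alpha}=\{t\in[n]:p_t>\alpha\}$.

**Remark 3.2.** Step 2 is the mirror image of step 1, as DR's discussion and proof require. Their pseudocode prints the right-hand bag as $[\![X_{r+1},\dots,X_n]\!]$ instead of $[\![X_r,\dots,X_n]\!]$. This makes no difference for scores that ignore the bag. For general scores the index must be corrected, since coverage can otherwise fail (Appendix B).

**Remark 3.3.** At $t=n$ the right half is empty, and we set $W_n^{(1)}=0$. DR also suggest a variant for $t=n$, which tests the whole sample forwards and backwards and applies the Bonferroni rule. Our proof covers both choices.

Here is the idea of the proof. The last p-value reveals which score in the bag came last. Once a point with that score is removed, the preceding p-value reveals which of the remaining scores came next to last, and so on. Choosing at random among ties, we can therefore use any $u\in(0,1)^m$ to guess the order of the data. The density of the p-values at $u$ turns out to be $m!$ times the probability that the guess is right. For exchangeable data, that probability is $1/m!$.

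## 4 Subroutines and theoretical guarantees

### 4.1 The empirical test

Fix $B\in\mathbb N$. For each $b\in[B]$, independently rerun steps 1–3 on $n$ i.i.d. $\mathrm{Unif}(0,1)$ observations, obtaining $W_t^{(0,b)}$ and $W_t^{(1,b)}$. These runs may use the original scores, if they are defined on $[0,1]$, or any other scores. Conditions on the scores below refer to both the real and the simulated runs.

With a fresh $\theta\sim\mathrm{Unif}(0,1)$, set

$$
p_t^{\mathrm{left}}=\frac{\#\{b:W_t^{(0,b)}>W_t^{(0)}\}+\theta\bigl(1+\#\{b:W_t^{(0,b)}=W_t^{(0)}\}\bigr)}{B+1}. \tag{2}
$$

Define $p_t^{\mathrm{right}}$ in the same way from the right-hand statistics, with its own $\theta$. Observe that (2) is an instance of (1): it is the last sequential p-value of the list $(W_t^{(0,1)},\dots,W_t^{(0,B)},W_t^{(0)})$ under the identity score.

### 4.2 Combining the two p-values

DR offer three rules.

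- **Bonferroni (any dependence):** $p_t=\min\{2p_t^{\mathrm{left}},2p_t^{\mathrm{right}},1\}$.
- **Minimum (for independent p-values):** $p_t=1-(1-\min\{p_t^{\mathrm{left}},p_t^{\mathrm{right}}\})^2$.
- **Fisher (for independent p-values):** $p_t=1-F_{\chi^2_4}(-2\log p_t^{\mathrm{left}}-2\log p_t^{\mathrm{right}})$. DR print $F_{\chi_4^2}$ in place of $1-F_{\chi_4^2}$; our proof applies to either.

They secure independence by using *non-adaptive* scores, meaning scores that do not depend on $z$.

### 4.3 Theoretical results

**Theorem 4.1 (Coverage; DR, Theorem 4.1).** *Construct $\mathcal C_{1-\alpha}$ by Algorithm 1 with the empirical test. With the Bonferroni rule and arbitrary scores,*

$$\mathbb P(\xi\in\mathcal C_{1-\alpha})\ge1-\alpha.$$

*With the minimum or Fisher rule, the same bound holds with equality whenever $p_\xi^{\mathrm{left}}$ and $p_\xi^{\mathrm{right}}$ are independent. They are independent for non-adaptive scores.*

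The lemma behind this theorem gives independence for a much larger class of scores.

**Proposition 4.2 (Independence with learned scores).** *Suppose that the right scores are unchanged when the entries of $z$ are permuted, or that the left scores are. Then $p_\xi^{\mathrm{left}}$ and $p_\xi^{\mathrm{right}}$ are independent. Hence the minimum and Fisher rules have coverage exactly $1-\alpha$.*

This includes DR's kernel density scores. In their Appendix C they observe nominal coverage for these scores under all three rules, although their theory covers only Bonferroni. Proposition 4.2 explains that observation.

## 5 Which score function is optimal?

DR's second result concerns power. Let $X_1,\dots,X_k\sim R$ and $X_{k+1},\dots,X_{n+1}\sim Q$ be independent, where $k\in[n]$. Put $\mu=Q+R$ and $q=dQ/d\mu\in[0,1]$, so that the likelihood ratio is $s^*=q/(1-q)\in[0,\infty]$. For a score $s:\mathcal X\to\mathbb R$ and independent uniform variables $\theta_i$, define

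$$T_n[s]=\frac1n\sum_{i=1}^n\bigl(\mathbf 1_{s(X_i)<s(X_{n+1})}+\theta_i\mathbf 1_{s(X_i)=s(X_{n+1})}\bigr).$$

DR's Theorem 5.1 makes three claims:

1. The score $s^*$ maximizes $\mathbb E\,T_n[s]$.
2. Thresholding $T_n[s^*]$ is most powerful among all tests of the same level.
3. At any fixed threshold, $s^*$ is at least as powerful as every other score.

The first claim is part (a) below. The other two fail as written (Appendix B), and part (b) repairs them. Write $p[s]$ for the last sequential p-value (1) of $(X_1,\dots,X_{n+1})$ under the score $s$.

**Theorem 5.1 (Conformal Neyman–Pearson lemma).**

*(a) For every score $s$, we have $\mathbb E\,T_n[s^*]\ge\mathbb E\,T_n[s]$.*

*(b) Let $\phi:\mathcal X^{n+1}\to[0,1]$ be a test that has level $\alpha\in(0,1)$ under every exchangeable law and is symmetric in its first $n$ arguments. Then $\mathbb P(p[s^*]\le\alpha)\ge\mathbb E\,\phi$. In particular, for every score $s$,*

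$$\mathbb P(p[s^*]\le\alpha)\ge\mathbb P(p[s]\le\alpha).$$

If the scores are almost surely distinct and $c\in(0,1]$, the events $\{T_n[s]\ge c\}$ and $\{p[s]\le1-\lceil nc\rceil/(n+1)\}$ agree almost surely. So part (b) recovers the third claim when neither $s$ nor $s^*$ produces ties.

## 6 Conclusion

The coverage of MCP follows from the fact that the probabilities of the outcomes of a shuffle sum to one. The same identity validates the conformal p-values and their Monte Carlo calibration. It also shows that many learned scores need no Bonferroni correction.

## Appendix A. Proofs of the main results

We first prove Vovk's theorem, in a form that allows side information.

**Lemma A.1.** *Suppose that $(Y_\pi,Z)\overset d=(Y,Z)$ for every permutation $\pi$ of $[m]$. Then the vector $U$ of sequential p-values computed from $(Y,Z)$ is uniform on $(0,1)^m$ and independent of $Z$.*

*Proof.* Fix $u\in(0,1)^m$ and put $k_r=\lceil ru_r\rceil\in[r]$. For deterministic $(y,z)$, the $U_r$ are independent, and $U_r$ is uniform on $\bigl(g_r/r,\,(g_r+e_r)/r\bigr]$. Their joint density at $u$ is therefore $m!\,w_u(y,z)$, where

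$$w_u(y,z)=\prod_{r=1}^m\frac{\mathbf 1\{g_r<k_r\le g_r+e_r\}}{e_r}.$$

The $r$th indicator says that $\kappa_{rr}$ equals the $k_r$th largest of $\kappa_{r1},\dots,\kappa_{rr}$, counted with multiplicity.

Now shuffle $y$ as follows. For $r=m,\dots,1$, score the $r$ remaining points using $s_r$, their own bag and $z$. Choose uniformly among the remaining indices whose score equals the $k_r$th largest, put that index in position $r$, and remove it.

To produce a given permutation $\pi$, step $r$ must choose $\pi(r)$ from $\{\pi(1),\dots,\pi(r)\}$. The probability of this choice is exactly the $r$th factor of $w_u(y_\pi,z)$. So the shuffle produces $\pi$ with probability $w_u(y_\pi,z)$, and

$$\sum_\pi w_u(y_\pi,z)=1. \tag{3}$$

For measurable sets $A\subseteq(0,1)^m$ and $D$, Tonelli's theorem, the hypothesis and (3) give, in that order,

$$
\begin{aligned}
\mathbb P(U\in A,\,Z\in D)
&=\int_A\mathbb E\bigl[m!\,w_u(Y,Z)\,\mathbf 1_{Z\in D}\bigr]\,du\\
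&=\int_A\mathbb E\Bigl[\sum_\pi w_u(Y_\pi,Z)\,\mathbf 1_{Z\in D}\Bigr]du
=\operatorname{vol}(A)\,\mathbb P(Z\in D).\qquad\blacksquare
\end{aligned}
$$

**Proof of Theorem 4.1.** Take $t=\xi$. In the real run and in each simulated run, Lemma A.1 applies to either half of the data, with the other half as $Z$. Thus $W_\xi^{(0,1)},\dots,W_\xi^{(0,B)},W_\xi^{(0)}$ have the same law. They come from independent runs, so they are i.i.d. Applying the lemma to this list shows that $p_\xi^{\mathrm{left}}$ is uniform. Likewise, $p_\xi^{\mathrm{right}}$ is uniform.

The set $\mathcal C_{1-\alpha}$ misses $\xi$ exactly when $p_\xi\le\alpha$. Under the Bonferroni rule this has probability at most $\alpha/2+\alpha/2$. The same argument covers the variant in Remark 3.3, since for $\xi=n$ both the sample and its reversal are exchangeable.

If the two p-values are independent, their minimum has cdf $1-(1-v)^2$, and Fisher's statistic is a sum of two independent $\chi_2^2$ variables. Each rule evaluates a continuous cdf, or its complement, at a variable with that cdf. Hence $p_\xi$ is uniform and the coverage is $1-\alpha$.

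Finally, with non-adaptive scores each p-value depends only on the real data, simulated data and randomizers of its own side. The two are then independent. ∎

**Proof of Proposition 4.2.** Suppose that the right scores are symmetric in $z$; the other case is its mirror image. Put

$$Y=(X_1,\dots,X_\xi),\qquad Z=\bigl(X_{\xi+1},\dots,X_n,\;p_{\xi+1}^{(\xi)},\dots,p_n^{(\xi)}\bigr).$$

Recomputing $Z$ after permuting $Y$ leaves it unchanged, so $(Y_\pi,Z)\overset d=(Y,Z)$. Regard the left scores as functions of $Z$ that ignore its p-value entries. By Lemma A.1 the left sequential p-values are independent of $Z$, so $W_\xi^{(0)}$ and $W_\xi^{(1)}$ are independent.

The same holds in each simulated run, so all $2(B+1)$ statistics are independent. By (2), $p_\xi^{\mathrm{left}}$ and $p_\xi^{\mathrm{right}}$ are independent. ∎

**Proof of Theorem 5.1.** Since $s^*$ is a strictly increasing function of $q$, we may use $q$ in its place.

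(a) The $i$th summand of $T_n[s]$ has mean $\tfrac12+\tfrac12\mathbb E\operatorname{sgn}(s(X_{n+1})-s(X_i))$. For $i>k$ the last expectation vanishes by symmetry. For $i\le k$ it is the integral of $\operatorname{sgn}(s(y)-s(x))\,q(y)(1-q(x))$ against $\mu\otimes\mu$. Exchanging $x$ and $y$ and averaging gives

$$\mathbb E\,T_n[s]=\frac12+\frac{k}{4n}\iint\operatorname{sgn}\bigl(s(y)-s(x)\bigr)\,\bigl(q(y)-q(x)\bigr)\,d\mu(x)\,d\mu(y).$$

The integrand is at most $|q(y)-q(x)|$, with equality when $s=q$.

(b) Put $N=n+1$, and let $f(x)=\prod_{i\le k}(1-q(x_i))\prod_{i>k}q(x_i)$ be the density of the data with respect to $\mu^{\otimes N}$. For $x\in\mathcal X^N$, write $q_i=q(x_i)$ and $a_i=\sum_{\pi:\pi(N)=i}f(x_\pi)$. Let $\phi_i$ be the common value of $\phi(x_\pi)$ over all $\pi$ with $\pi(N)=i$. Then

$$\mathbb E\,\phi=\frac1{N!}\int\sum_i a_i\phi_i\,d\mu^{\otimes N}.$$

A uniformly random reordering of $x$ is exchangeable, so $\sum_i\phi_i\le N\alpha$. Let $\phi^*$ be the test $\mathbf 1\{p[q]\le\alpha\}$ averaged over its randomizer. Lemma A.1, applied to the same reordering, gives $\sum_i\phi_i^*=N\alpha$.

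Next, $q_i\ge q_j$ implies $a_i\ge a_j$. To see this, swap $i$ and $j$ in each ordering that ends with $i$. If $j$ was in a position after $k$, then $f$ is unchanged. Otherwise $f$ decreases by a nonnegative multiple of $q_i(1-q_j)-q_j(1-q_i)=q_i-q_j$.

Choose $j$ so that $q_j$ is the $\lceil N\alpha\rceil$th largest of $q_1,\dots,q_N$. By (1), $\phi_i^*=1$ when $q_i>q_j$, and $\phi_i^*=0$ when $q_i<q_j$. When $q_i=q_j$ we have $a_i=a_j$. Hence $(a_i-a_j)(\phi_i^*-\phi_i)\ge0$ for every $i$, and

$$\sum_i a_i(\phi_i^*-\phi_i)\ge a_j\sum_i(\phi_i^*-\phi_i)\ge0.$$

Integrating gives $\mathbb E\,\phi^*\ge\mathbb E\,\phi$. For the last assertion, take $\phi$ to be $\mathbf 1\{p[s]\le\alpha\}$ averaged over its randomizer. This test is symmetric in its first $n$ arguments, and it has level $\alpha$ by Lemma A.1. ∎

## Appendix B. Why the corrections are needed

**The bag in Remark 3.2.** Let the post-change data be i.i.d. $\mathrm{Unif}(2,3)$, and use the right score $s(x;\mathcal B,z)=\mathbf 1\{x>1,\ x\notin\mathcal B\}$. With the printed bag $\mathcal B=[\![X_{r+1},\dots,X_n]\!]$, the point $X_r$ almost surely scores 1, while all later points score 0. Thus $p_r^{(\xi)}\le1/(n-r+1)$ for $r>\xi$, and $\sup_v|\hat F_1(v)-v|\to1$ as $n-\xi\to\infty$.

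In the simulated runs every right score is 0. The right p-values are then i.i.d. uniform, and the same supremum tends to 0 in probability. For fixed $B\ge2/\alpha$, we get $p_\xi^{\mathrm{right}}\le1/(B+1)<\alpha/2$ with probability tending to one. The coverage of the Bonferroni set therefore tends to zero.

**The power claims in Section 5.** Take $n=2$, $k=1$ and $R=\mathrm{Unif}(0,1)$, and let $Q$ have Lebesgue density $2x$ on $(0,1)$. Then $s^*(x)=2x$.

At threshold 1, the test based on $T_2[s^*]$ rejects when $X_3$ is the largest observation. Its level is $1/3$, and its power is $\int_0^1 2x\cdot x\cdot x^2\,dx=2/5$. The test that rejects when $X_1$ is strictly the smallest has level $1/3$ under every exchangeable law. Its power is $\int_0^1(1-x^2)^2\,dx=8/15>2/5$. This refutes the second claim.

At threshold $1/4$, the test based on $T_2[s^*]$ rejects unless $X_3$ is the smallest observation. Its power is $1-\tfrac12(1-\tfrac8{15})=23/30$. A constant score gives $T_2=(\theta_1+\theta_2)/2$, which exceeds $1/4$ with probability $7/8>23/30$. This refutes the third claim.
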